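\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Threshold for Drifting Clusters in a Kuramoto Model with Large Inertia and Strong Hebbian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how strong Hebbian learning must be to eliminate drifting clusters from a network of $N$ all-to-all coupled Kuramoto oscillators with inertia $m$. Let $\alpha$ be the learning enhancement factor, and let $\Delta$ be the largest difference between the mean intrinsic frequencies of a set of oscillators and of its complement. We prove that the threshold is $\alpha\sim\Delta^2/2$, uniformly in $N$, in the limit in which first $\Delta$ and then $m$ becomes large. Above the threshold, every solution either phase-locks or has a small mean-square order parameter. Just below it, an open set of solutions consists of two coherent clusters that drift apart forever. For each fixed $m\geq16$, the threshold lies between $\Delta^2/2$ and $\pi^2\Delta^2/16$ to leading order. For Gaussian frequencies with variance $\sigma^2$, it is asymptotic to $\sigma^2\ln N$ as first $N$ and then $m$ becomes large. For two oscillators with frequency difference $\omega$ and any fixed $m>0$, we show that global locking begins at $\alpha\sim\omega^2/2$ as $\omega\to\infty$. This establishes a conjecture of Ruangkriengsin and Porter up to a window of width $o(\omega^2)$. We also prove that two oscillators of any mass have chaotic trajectories for suitable large $\alpha$ and $\omega$.
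\end{abstract}

\maketitle

{\bf A network of oscillators with a stable synchronized state need not reach it. It can instead break into groups that keep rotating relative to each other. Inertia and plasticity both favor such states, and excluding them requires control of all trajectories of a system with about $N^2/2$ variables. We do this by showing that each slip of one oscillator past another dissipates a definite amount of energy, partly through friction and partly through the updating of their coupling. For heavy oscillators and sufficiently strong learning, the resulting bound is asymptotically exact. In that regime, a problem with two oscillators determines whether a network of any size can sustain drifting clusters.}

\section{Introduction}

The Kuramoto model \cite{kuramoto} has two well-studied extensions that produce long-lived partial synchrony. Inertia \cite{ermentrout,tanaka} leads to hysteresis and to coherent clusters that drift relative to the main locked group \cite{olmi}. Hebbian plasticity \cite{seliger,niyogi} leads to antipodal clusters and to clusters with distinct frequencies \cite{berner,fialkowski}. Ruangkriengsin and Porter \cite{RP} combined the two in the system
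\begin{equation}\label{model}
m\ddot\phi_i+\dot\phi_i=\omega_i+\frac1N\sum_{j=1}^NK_{ij}\sin(\phi_j-\phi_i)\,,\qquad
\dot K_{ij}=\alpha\cos(\phi_j-\phi_i)-K_{ij}\,.
\end{equation}
Here $\phi_i\in\mathbb R$ is a phase, $\omega_i$ is an intrinsic frequency, $K_{ij}=K_{ji}$ is a coupling strength, $m>0$ is the common mass, and $\alpha>0$ is the learning enhancement factor. We have set the learning rate $\beta$ to $1$. To restore it, replace $(m,\alpha,\omega_i)$ by $(\beta m,\alpha/\beta,\omega_i/\beta)$. Coherence is measured by $r=|N^{-1}\sum_je^{2\ii\phi_j}|$, which equals $1$ for one cluster and for two antipodal clusters.

For $N=2$, the simulations in \cite{RP} indicate three regions of parameters. There are no equilibria in $\Omega_1$, equilibria coexist with nonconvergent trajectories in $\Omega_2$, and all trajectories converge in $\Omega_3$. The authors conjectured that, for each frequency difference $\omega$, a single value $\alpha_\omega$ separates $\Omega_2$ from $\Omega_3$. They asked how this boundary depends on the inertia and what it implies for many oscillators. For $N=50$ and Gaussian frequencies with variance $\sigma^2$, they observed incoherence, then drifting clusters, and then locking as $\alpha/\sigma^2$ increases.

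Existing rigorous results concern the two extensions separately. With fixed couplings and no inertia, sufficiently strong coupling locks any initial state with a nonzero order parameter \cite{haryoo}. The corresponding theorem with inertia requires the product of mass and coupling to be small \cite{cho}. For adaptive couplings without inertia, the stability of locked states is understood \cite{bronski}, and convergence is known for restricted initial data \cite{hanohpark,yoon}. The work closest to our threshold is that of Berner et al.\ \cite{berner} and Fialkowski et al.\ \cite{fialkowski}, who obtained existence conditions for multicluster states without inertia from explicit ansatzes and perturbation expansions. Such calculations do not exclude drifting solutions of other forms.

We find the value of $\alpha$ above which coherent drifting solutions of every form are impossible, asymptotically for large masses and large frequency spreads. It depends on the frequencies only through
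\begin{equation}\label{Delta}
\Delta:=\max_{\emptyset\neq A\subsetneq\{1,\ldots,N\}}\left(\bar\omega_A-\bar\omega_{A^c}\right),
\end{equation}
where $\bar\omega_A$ is the mean of $\omega_i$ over $A$. To see what to expect, consider two rigid clusters whose mean intrinsic frequencies differ by $\omega$. Their phase difference obeys the equations for $N=2$. If it rotates at a nearly constant rate $\zeta$, then, as computed in \cite{RP},
\begin{equation}\label{cubic}
\omega=\zeta+\frac{\alpha\zeta}{2(1+\zeta^2)}\,.
\end{equation}
For $\zeta\gg1$, the right-hand side is approximately $\zeta+\alpha/(2\zeta)$, whose minimum is $\sqrt{2\alpha}$. Fast drift of two clusters should thus require $\alpha\leq\Delta^2/2$. Our main theorem says that, when $1\ll m\ll\alpha$, no other coherent motion survives appreciably beyond this value.

The proof starts from the energy function of \cite{RP}, which is not periodic in the phases. We compensate for this with a corrected phase, in the spirit of the Bakaev--Guzh procedure for pendulum-like systems \cite{leonov}. Our correction depends on the coupling strength and the velocity of a pair of oscillators, and this dependence yields the exact constant.

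In Section~\ref{cost}, we bound the energy that a phase slip dissipates. In Section~\ref{many}, we derive the threshold for $N$ oscillators. In Section~\ref{two}, we treat two oscillators of arbitrary mass and prove the existence of chaos. Section~\ref{conc} lists what remains open, and Appendix~\ref{app} constructs the drifting clusters.

\section{Dissipation and the Cost of a Phase Slip}\label{cost}

The mean phase satisfies a closed linear equation. After subtracting it from each phase, we may assume that $\sum_i\phi_i=\sum_i\omega_i=0$. We set $K_{ii}=\alpha$, which has no effect on the dynamics. Angle brackets denote the average over all indices that appear, and $\av{\cdot}_j$ denotes the average over $j$ alone. Define
\[
\mu=\alpha^{-1/2},\quad \tau=t/\mu,\quad w_i=\mu\omega_i,\quad W=\mu\Delta,\quad J_{ij}=K_{ij}/\alpha\,.
\]
A prime denotes $d/d\tau$. With $u_i=\phi_i'$, $\phi_{ij}=\phi_i-\phi_j$, $u_{ij}=u_i-u_j$, and $y_{ij}=\cos\phi_{ij}-J_{ij}$, the system \eqref{model} becomes
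\begin{equation}\label{scaled}
mu_i'=\mu(w_i-u_i)-\av{J_{ij}\sin\phi_{ij}}_j\,,\qquad J_{ij}'=\mu y_{ij}\,.
\end{equation}
Note that $r^2=\av{\cos2\phi_{ij}}$ and $\av{u_{ij}^2}=2\av{u_i^2}$. The energy and the dissipation are
\[
E=m\av{u_i^2}+\tfrac12\av{y_{ij}^2}-\tfrac14r^2\,,\qquad D=\av{u_{ij}^2+y_{ij}^2}\,.
\]
When we differentiate $E$, the terms that contain $\sin\phi_{ij}$ add up to $\av{u_{ij}\sin\phi_{ij}\,(-J_{ij}-y_{ij}+\cos\phi_{ij})}=0$. Therefore,
\begin{equation}\label{energy}
E'=\mu\left(2\av{w_iu_i}-D\right).
\end{equation}

The quantity $\Delta$ enters through the inequality
\begin{equation}\label{cut}
2\av{w_ix_i}\leq W\av{|x_i-x_j|}\qquad\text{for all }x\in\mathbb R^N.
\end{equation}
If $x$ is the indicator of a set $A$ with $|A|=pN$, the two sides are $2p(1-p)(\bar w_A-\bar w_{A^c})$ and $2p(1-p)W$. Integrating over the superlevel sets of $x$ gives the general case. Taking singletons and their complements in \eqref{Delta} also shows that $|w_i|\leq W$.

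For the rest of this section, $W\leq\sqrt2$ and $\mu\leq1/4$. By \eqref{scaled}, each solution has a time $\tau_0$ after which
\begin{equation}\label{bounds}
|J_{ij}|\leq2\,,\qquad|u_i|\leq3/\mu\,,\qquad|u_i'|\leq6/m\,.
\end{equation}
All time intervals below lie in $[\tau_0,\infty)$. The letter $C$ denotes constants that can change from line to line and never depend on $N$.

\begin{proposition}\label{slip}
Let $\delta\in(0,1)$, and consider one of the following cases:
\begin{enumerate}
\item[(a)] $\kappa=4/\pi$ and $m>0$;
\item[(b)] $\kappa=\sqrt2$ and $m\geq m_0(\delta)$, where $m_0(\delta)$ is sufficiently large;
\item[(c)] $\kappa=\sqrt2$, $m>0$, and $N=2$.
\end{enumerate}
There are $c,C,\mu_0>0$, which depend only on $\delta$ (and on $m$ in case (c)), such that for $\mu\leq\mu_0$, each pair $i,j$, and each interval $[\tau_1,\tau_2]$,
\begin{equation}\label{slipineq}
\kappa|\phi_{ij}(\tau_2)-\phi_{ij}(\tau_1)|\leq C+(1+5\delta)\int_{\tau_1}^{\tau_2}(u_{ij}^2+y_{ij}^2)\,d\tau+C\mu^2\int_{\tau_1}^{\tau_2}\mathbf 1_{\{|\sin2\phi_{ij}|>c\}}\,d\tau\,.
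\end{equation}
\end{proposition}

\begin{proof}
We drop the indices $ij$ and write $[f]$ for the mean of $f(s)$ over $[0,2\pi]$. In each case, we construct a locally Lipschitz function $\Theta(\phi,u,J)$ with three properties. First, $\Theta-\phi$ is bounded and $2\pi$-periodic in $\phi$. Second, $\Theta=\phi$ at the \emph{rest points}, where $u=y=\sin2\phi=0$. Third, at almost all times,
\begin{equation}\label{Theta}
\kappa\Theta'\leq(1+\delta)(u^2+y^2)+C\mu(|u|+|y|)\,.
\end{equation}

\emph{Case (a).} Let
\[
\Theta=\frac{1}{[\,|\cos s-J|\,]}\int_0^\phi|\cos s-J|\,ds\,.
\]
The denominator is at least $2/\pi$ because $0$ is a median of $\cos s$. Hence $\kappa\Theta'\leq2|u||y|+C\mu|y|$, which gives \eqref{Theta}. At a rest point, either $\phi\in\pi\mathbb Z$, or $\phi\in\frac\pi2+\pi\mathbb Z$ and $J=0$. The integrand is even, and it is also $\pi$-periodic when $J=0$. Therefore, $\Theta=\phi$ at the rest points.

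\emph{Case (b).} Let
\[
\Pi(\phi,J)=\frac{\frac14\sin2\phi-2J\sin\phi}{\frac12+J^2}\,,\qquad
a(u)=\begin{cases}\sqrt2\,,&u\leq1/\sqrt8\,,\\1/(2u)\,,&u>1/\sqrt8\,,\end{cases}
\]
and $\Theta=\phi+a(u)\Pi/\sqrt2$. The function $\Pi$ vanishes at the rest points, and $\partial_\phi\Pi=y^2/(\frac12+J^2)-1$. Thus,
\[
\sqrt2\,\Theta'=(\sqrt2-a)u+\frac{au\,y^2}{\frac12+J^2}+\frac{da}{du}\,u'\,\Pi+\mu a y\,\partial_J\Pi\,.
\]
The first term is $\max\{\sqrt2u-\frac12,0\}\leq u^2$. The second is at most $y^2$ because $au\leq\frac12$. Since $|da/du|\leq32u^2$ and $|u'|\leq12/m$, the third is at most $Cu^2/m\leq\delta u^2$. The fourth is at most $C\mu|y|$.

\emph{Case (c).} Now $mu'=\mu(w_i-w_j-u)-J\sin\phi$. The pendulum energy $e=mu^2/2-J\cos\phi\geq-2$ therefore satisfies $|e'|\leq C\mu(|u|+u^2+|y|)$. For $\rho>0$, define
\[
V(s)=\frac2m\max\{e+J\cos s,0\}\,,\qquad G_\rho(s)=\frac{V(s)+(\cos s-J)^2}{\sqrt{V(s)+\rho}}\,.
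\]
Then $V(\phi)=u^2$, so $|u|G_\rho(\phi)\leq u^2+y^2$.

We claim that $\lim_{\rho\downarrow0}[G_\rho]\geq\sqrt2$. If $e\leq|J|$, then $V$ vanishes either on an interval or quadratically at a point where $\cos s\neq J$, and the limit is infinite. If $e>|J|$, put $U=\sqrt V$. Because $1/U$ is a decreasing function of $J\cos s$, we have $J[\cos s/U]\leq0$. By convexity, $1/U(s)+1/U(\pi-s)$ is a nondecreasing function of $|\cos s|$. Chebyshev's integral inequality then gives $[\cos^2s/U]\geq\frac12[1/U]\geq1/(2[U])$. The limit is thus at least $[U]+1/(2[U])\geq\sqrt2$, as claimed.

The mean $[G_\rho]$ is continuous in $(J,e)$ and increases as $\rho$ decreases, and $[G_1]\to\infty$ as $e\to\infty$. By compactness, we can fix $\rho$ so that $[G_\rho]\geq\sqrt2/(1+\delta/2)$ for all $|J|\leq2$ and $e\geq-2$. Let $\Theta=[G_\rho]^{-1}\int_0^\phi G_\rho\,ds$. Both $G_\rho$ and $\Theta-\phi$ are uniformly Lipschitz in $(J,e)$, so \eqref{Theta} holds for small $\mu$. The symmetry argument from case (a) gives $\Theta=\phi$ at the rest points.

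\emph{Conclusion.} Choose a smooth function $S$ such that $S(x+\frac\pi2)=S(x)+\frac\pi2$, the derivative $S_x$ takes values in $[0,1+\delta]$, and $S_x=0$ near $\frac\pi2\mathbb Z$. By continuity, there is $c\in(0,1)$ such that $S_x(\Theta)=0$ whenever $|u|$, $|y|$, and $|\sin2\phi|$ are all at most $c$. Multiplying \eqref{Theta} by $S_x(\Theta)$ and using Young's inequality gives
\[
\kappa\,S(\Theta)'\leq\left((1+\delta)^2+\delta\right)(u^2+y^2)+C\mu^2\left(\frac{u^2+y^2}{c^2}+\mathbf 1_{\{|\sin2\phi|>c\}}\right).
\]
For small $\mu$, the total coefficient of $u^2+y^2$ is at most $1+5\delta$. We integrate, use the boundedness of $S(\Theta)-\phi$, and apply the result to both $(i,j)$ and $(j,i)$.
\end{proof}

The last term of \eqref{slipineq} accounts for very slow slips, which dissipate little energy. They are not possible in a coherent network, because an oscillator in transit feels a large force. Let $X=\av{\mathbf 1_{\{|\sin2\phi_{ij}|>c\}}}$ be the fraction of pairs in transit. We control it with a truncated version of the cross term that is standard for damped gradient systems \cite{haraux}.

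\begin{proposition}\label{transit}
Let $c,\eta\in(0,1)$. There are $C,\mu_0>0$, which depend only on $c$ and $\eta$, such that if $\mu\leq\mu_0$ and $r\geq\eta$ on $[\tau_1,\tau_2]$, then
\[
\int_{\tau_1}^{\tau_2}X\,d\tau\leq C(1+m)\int_{\tau_1}^{\tau_2}D\,d\tau+\frac{Cm}{\mu}\,.
\]
For $N=2$, the condition $r\geq\eta$ is unnecessary.
\end{proposition}

\begin{proof}
Write $\av{e^{2\ii\phi_j}}=re^{\ii\psi}$ and $F_i=\av{\sin2\phi_{ij}}_j=r\sin(2\phi_i-\psi)$. If $r\geq\eta$, then $|\sin2\phi_{ij}|\leq(|F_i|+|F_j|)/\eta$. For $N=2$, this always holds because $|F_1|=|F_2|=\frac12|\sin2\phi_{12}|$. Let $\ell=c\eta/4$ and $g_i=\operatorname{sgn}(F_i)\max\{|F_i|-\ell,0\}$. Each pair in transit has $g_i^2+g_j^2\geq\ell^2$, so $X\leq2\av{g_i^2}/\ell^2$.

We rewrite \eqref{scaled} as
\[
mu_i'=\left(\mu w_i-\tfrac12F_i\right)+\left(\av{y_{ij}\sin\phi_{ij}}_j-\mu u_i\right)
\]
and multiply by $g_i$. If $\sqrt2\mu\leq\ell/2$, the first term contributes at most $-g_i^2/2$. After averaging, the second contributes at most $\frac14\av{g_i^2}+2D$. Additionally, $|g_i'|\leq2\av{|u_{ij}|}_j$ almost everywhere, so $\av{u_ig_i'}\leq2D$. Consequently,
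\[
m\av{u_ig_i}'\leq-\tfrac14\av{g_i^2}+2(1+m)D\,.
\]
We integrate and use $|\av{u_ig_i}|\leq3/\mu$.
\end{proof}

\section{Demarcation of Locking and Drifting for Many Oscillators}\label{many}

A solution \emph{locks} if all of the real numbers $\phi_{ij}(t)$ and $K_{ij}(t)$ converge and all $\dot\phi_{ij}(t)\to0$. We write $\mathcal M(f)=\limsup_{T\to\infty}T^{-1}\int_0^Tf\,dt$.

\begin{theorem}\label{lock}
For each $\epsilon\in(0,1/4)$, there is a constant $C_\epsilon$ with the following property. Let $N\geq2$, $m>0$, and $\alpha\geq C_\epsilon(1+m)$. Suppose that either
\[
\text{(i)}\ \ \alpha\geq\left(\tfrac12+\epsilon\right)\Delta^2\ \text{ and }\ m\geq C_\epsilon\,,\qquad\text{or}\qquad\text{(ii)}\ \ \alpha\geq\left(\tfrac{\pi^2}{16}+\epsilon\right)\Delta^2\,.
\]
Then every solution of \eqref{model} either locks or satisfies
\begin{equation}\label{incoherent}
\mathcal M(r^2)\leq\epsilon\qquad\text{and}\qquad\mathcal M\big(\av{\dot\phi_{ij}^2}\big)\leq C_\epsilon\,.
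\end{equation}
Outside a set of initial conditions of measure $0$, each solution that locks has $\lim_{t\to\infty}r\geq1-16/\alpha$.
\end{theorem}

\begin{proof}
We use case (b) of Proposition~\ref{slip} under assumption (i) and case (a) under assumption (ii). In both cases, $W/\kappa$ is at most a number less than $1$ that depends only on $\epsilon$. Fix $\delta=\delta(\epsilon)$ with $(1+5\delta)W/\kappa\leq1-2\delta$, and let $\eta=\sqrt{\epsilon/8}$.

Integrate \eqref{energy}, apply \eqref{cut} with $x_i=\phi_i(\tau_2)-\phi_i(\tau_1)$, and average \eqref{slipineq} over all pairs. This gives
\begin{equation}\label{balance}
E(\tau_2)-E(\tau_1)+2\delta\mu\int_{\tau_1}^{\tau_2}D\,d\tau\leq C\mu+C\mu^3\int_{\tau_1}^{\tau_2}X\,d\tau\,.
\end{equation}
Because $X\leq1$ and $E\geq-1/4$, every solution satisfies $\mathcal M(D)\leq C\mu^2$. In the original time variable, this implies the second bound in \eqref{incoherent}.

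If $r\geq\eta$ on $[\tau_1,\tau_2]$, Proposition~\ref{transit} bounds the last term of \eqref{balance} by $C\mu^3(1+m)\int D\,d\tau+Cm\mu^2$. By assumption, $(1+m)\mu^2\leq1/C_\epsilon$. For sufficiently large $C_\epsilon$, we thus have
\begin{equation}\label{descent}
E(\tau_2)-E(\tau_1)+\delta\mu\int_{\tau_1}^{\tau_2}D\,d\tau\leq\frac{\eta^2}{2}\,.
\end{equation}

Suppose first that $E>-\eta^2$ for all $\tau\geq\tau_0$. The definition of $E$ gives $r^2\leq4\eta^2+2(1+m)D$. Hence $\mathcal M(r^2)\leq\epsilon/2+C(1+m)\mu^2\leq\epsilon$, and \eqref{incoherent} holds.

Suppose instead that $E(\tau_1)\leq-\eta^2$ for some $\tau_1\geq\tau_0$. Since $E\geq-r^2/4$, we have $r(\tau_1)\geq2\eta$. As long as $r\geq\eta$, inequality \eqref{descent} gives $E\leq-\eta^2/2$ and hence $r\geq\sqrt2\eta$. Therefore, $r\geq\eta$ for all $\tau\geq\tau_1$. It now follows from \eqref{descent} that $\int^\infty D\,d\tau<\infty$, from Proposition~\ref{transit} that $\int^\infty X\,d\tau<\infty$, and from \eqref{slipineq} that the phases are bounded.

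The function $E-2\mu\av{w_i\phi_i}$ has derivative $-\mu D$. By LaSalle's principle, the limit set of the solution is a connected set of equilibria with $r\geq\eta$. At such an equilibrium,
\begin{equation}\label{equil}
r\sin(2\phi_i-\psi)=2\mu w_i\,,\qquad r^2=\Big\langle\pm\sqrt{r^2-4\mu^2w_i^2}\Big\rangle
\end{equation}
for some choice of $N$ signs. For each choice, the second equation is analytic for $r>2\mu\max_i|w_i|$ and fails for $r>1$, so it has countably many solutions. The value of $r$ and the signs determine each $\phi_{ij}$ modulo $\pi$. The limit set is thus countable and connected, so it is a point, and the solution locks.

For the last assertion, write \eqref{scaled} as $M\xi''+\Gamma\xi'+\nabla\mathcal U(\xi)=0$. Here $\xi=(\phi,J)$, the constant symmetric matrices satisfy $M\geq0$ and $\Gamma>0$, and
\[
\mathcal U=\tfrac12\av{y_{ij}^2}-\tfrac14r^2-2\mu\av{w_i\phi_i}\,.
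\]
If $\nabla^2\mathcal U$ has a negative direction at an equilibrium, then $\lambda^2M+\lambda\Gamma+\nabla^2\mathcal U$ is singular for some $\lambda>0$, so the linearization has a positive eigenvalue. The solutions that remain near such an equilibrium lie on a center-stable manifold of positive codimension \cite{shub}. Countably many of these neighborhoods cover all such equilibria, and the flow preserves null sets. The solutions that converge to them therefore form a null set.

At any other equilibrium, we restrict $\mathcal U$ to the manifold $y=0$ and obtain (compare \cite{bronski})
\[
\av{(x_i-x_j)^2\cos2\phi_{ij}}\geq0\qquad\text{for all }x\in\mathbb R^N.
\]
Adding this inequality for $x_i=\cos2\phi_i$ and $x_i=\sin2\phi_i$ gives $r^2\geq\av{\cos^22\phi_{ij}}\geq\frac12$. Taking $x$ to be a coordinate vector gives $\cos(2\phi_i-\psi)>0$ for each $i$. By \eqref{equil},
\[
1-\cos(2\phi_i-\psi)\leq\sin^2(2\phi_i-\psi)\leq16\mu^2\,.
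\]
Averaging over $i$ yields $r\geq1-16/\alpha$.
\end{proof}

The last inequality shows that these limits consist of at most two antipodal clusters of width $O(\alpha^{-1/2})$. The proof also gives a criterion for locking, namely that $E\leq-\epsilon/8$ at some time after which \eqref{bounds} holds. For example, a solution locks if it starts at rest with $K_{ij}=\alpha\cos\phi_{ij}$ and $r^2\geq\epsilon/2$.

One cannot delete the alternative \eqref{incoherent}. Take $N=4$ with $\omega_1=\omega_2$, $\omega_3=\omega_4$, and $\omega=\omega_1-\omega_3>0$, and let $\zeta$ solve \eqref{cubic}. There is an exact solution with $\phi_{21}=\phi_{43}=\pi/2$, $\phi_{13}=\zeta t$, $K_{12}=K_{34}=0$, and
\[
K_{ij}=\frac{\alpha(\cos\phi_{ij}+\zeta\sin\phi_{ij})}{1+\zeta^2}\qquad(i\leq2<j)\,.
\]
It exists for every $\alpha$, has $r\equiv0$, and does not lock.

The next theorem, which we prove in Appendix~\ref{app}, shows that the constant $1/2$ is optimal for all frequency vectors with large $\Delta$.

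\begin{theorem}\label{drift}
Let $\epsilon\in(0,1/4)$ and $m\geq16$. There are constants $\alpha_0$ and $C$, which depend only on $m$ and $\epsilon$, with the following property. If $N\geq2$, $\alpha\geq\alpha_0$, and $\epsilon\Delta^2\leq\alpha\leq(\frac12-\epsilon)\Delta^2$, then there are a partition of the oscillators into two sets and a nonempty open set of initial conditions for which, at all times $t\geq0$,
\begin{enumerate}
\item the phases within each set differ by at most $C\alpha^{-1/2}$, and
\item the difference between the mean phases of the two sets grows at a rate of at least $\sqrt{\alpha/2}$.
\end{enumerate}
These solutions satisfy $\mathcal M(r^2)\geq1/3$.
\end{theorem}

For given $m$ and frequencies, let $\alpha_c$ be the supremum of the values of $\alpha$ for which some solution has $\mathcal M(r^2)\geq1/4$ but does not lock.

\begin{corollary}
Fix $\epsilon\in(0,1/4)$ and $m\geq16$. There is $\Delta_0(m,\epsilon)$ such that, for all $N$ and all frequencies with $\Delta\geq\Delta_0$,
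\[
\tfrac12-\epsilon\leq\frac{\alpha_c}{\Delta^2}\leq\begin{cases}\frac12+\epsilon&\text{if }m\geq C_\epsilon\,,\\[2pt]\frac{\pi^2}{16}+\epsilon&\text{otherwise}\,.\end{cases}
\]
If the $\omega_i$ are independent Gaussian variables with a fixed variance $\sigma^2>0$, then $\Delta^2/(2\sigma^2\ln N)\to1$ in probability as $N\to\infty$. In particular, if $m\geq\max\{16,C_\epsilon\}$, then $|\alpha_c/(\sigma^2\ln N)-1|\leq3\epsilon$ with probability tending to $1$.
\end{corollary}

\begin{proof}
The bounds follow from Theorems~\ref{lock} and~\ref{drift}. For Gaussian frequencies, after centering, $L=\max_i|\omega_i|$ satisfies $L/(\sigma\sqrt{2\ln N})\to1$ in probability, and $\Delta\geq L$. Consider a partition whose smaller part has $pN$ elements. Its difference of means is at most $L/(1-p)$. It is also at most $(\av{\omega_i^2}/(p(1-p)))^{1/2}$. We use the first bound for $p\leq p_0$ and the second for $p>p_0$, and we then let $p_0\to0$.
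\end{proof}

Locked states exist as soon as $\alpha\geq4\Delta$, as one sees by applying the intermediate value theorem to \eqref{equil} on $[1/\sqrt2,1]$ with all signs positive. For large $\Delta$, drifting clusters therefore persist far beyond the appearance of locked states.

\section{Locking and Chaos for $N=2$ Oscillators}\label{two}

For two oscillators, let $\phi=\phi_1-\phi_2$, $k=K_{12}$, and $\omega=\omega_1-\omega_2\geq0$. These variables obey the transverse system of \cite{RP},
\begin{equation}\label{trans}
m\ddot\phi+\dot\phi=\omega-k\sin\phi\,,\qquad\dot k=\alpha\cos\phi-k\,.
\end{equation}
Its equilibria satisfy $\sin2\phi=2\omega/\alpha$. We take $\Omega_3$ to be the set of parameters for which every trajectory converges to an equilibrium, and we take $\Omega_2$ to be the rest of the set $\alpha\geq2\omega$. For this system, we can remove both the alternative \eqref{incoherent} and the lower bound on the mass.

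\begin{theorem}\label{twothm}
Let $m>0$ and $\epsilon\in(0,1/4)$, and let $\omega\geq\omega_0(m,\epsilon)$ be sufficiently large. If $\alpha\geq(\frac12+\epsilon)\omega^2$, then every trajectory of \eqref{trans} converges to an equilibrium. If $\alpha\leq(\frac12-\epsilon)\omega^2$, then \eqref{trans} has an asymptotically stable periodic orbit (with $\phi$ taken modulo $2\pi$) on which $\dot\phi>0$.
\end{theorem}

\begin{proof}
For the first claim, we repeat the proof of Theorem~\ref{lock} with case (c) of Proposition~\ref{slip}. Proposition~\ref{transit} now applies on every interval, so \eqref{descent} always holds. As before, $\int^\infty D\,d\tau<\infty$ and $\phi$ is bounded. The equilibria are isolated, so the trajectory converges.

For the second claim, put $a=\alpha/\omega^2$, $\dot\phi=\omega U$, and $k=\omega(b+a\sin\phi/U)$. With $\phi$ as the independent variable, we obtain
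\[
\frac{dU}{d\phi}=\frac{1-U-a\sin^2\phi/U-b\sin\phi}{\omega mU}\,,\qquad
\frac{db}{d\phi}=-\frac{b+a\sin\phi/U}{\omega U}+\frac{a\sin\phi}{U^2}\frac{dU}{d\phi}\,.
\]
This system is periodic in $\phi$ and has the small parameter $1/\omega$. Its average is
\[
\frac{dU}{d\phi}=\frac{1-U-a/(2U)}{\omega mU}\,,\qquad\frac{db}{d\phi}=-\frac{b}{\omega U}\left(1+\frac{a}{2mU^2}\right).
\]
The point $U=\frac12(1+\sqrt{1-2a})$, $b=0$ is a hyperbolic sink, uniformly for $a\in[0,\frac12-\epsilon]$. By the averaging theorem \cite[Theorem 4.1.1]{GH}, there is a nearby asymptotically stable periodic solution for large $\omega$.
\end{proof}

To leading order in $\omega$, the boundary between $\Omega_2$ and $\Omega_3$ is thus independent of the inertia.

The Lyapunov exponents that were computed in \cite{RP} showed no sign of chaos. Without inertia or without learning, the transverse system is two-dimensional and chaos is impossible, although J\"uttner and Martens \cite{juttner} found it numerically for an asymmetric learning rule. The symmetric rule does produce chaos when it is combined with inertia. We use Shilnikov's theorem \cite{shilnikov,tresser} in the following form. Suppose that a smooth three-dimensional flow has an orbit that is homoclinic to an equilibrium with eigenvalues $\lambda_u$ and $-\lambda_s\pm\ii\varpi$, where $\lambda_u>\lambda_s>0$ and $\varpi\neq0$. Then each neighborhood of the loop contains a suspended hyperbolic horseshoe.

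\begin{theorem}\label{chaos}
For each $m>0$ and all sufficiently large $\alpha$, there is $\omega\in(0,3(m\alpha^2)^{1/3}]$ for which \eqref{trans}, with $\phi$ taken modulo $2\pi$, has a compact hyperbolic invariant set with positive topological entropy. Such sets exist for a nonempty open set of parameters in $\Omega_2$.
\end{theorem}

\begin{proof}
Let $h=(m/\alpha)^{1/3}$. We measure time in units of $h$ and $k$ in units of $m/h^2$, and we put $\omega=\lambda m/h^2=\lambda(m\alpha^2)^{1/3}$. With primes denoting the new time derivative,
\[
\phi''+\frac hm\phi'=\lambda-k\sin\phi\,,\qquad k'=\cos\phi-hk\,.
\]
We consider $\lambda\in[0,3]$, small $h\geq0$, and $\phi\in\mathbb R$. The function
\[
H=\tfrac12\phi'^2+\tfrac12hk^2-k\cos\phi-\lambda\phi
\]
satisfies $H'=-(h/m)\phi'^2-k'^2$. The system commutes with $T(\phi,\phi',k)=(\phi+\pi,\phi',-k)$.

For $h>0$, the equilibria are the $T$-translates of a hyperbolic sink $P$ with $\phi=\frac12\arcsin(2h\lambda)$ and of a saddle $Q$ with $\phi=-\frac\pi2-\frac12\arcsin(2h\lambda)$ \cite[Proposition 1]{RP}. The saddle extends smoothly to $h=0$, where $Q=(-\frac\pi2,0,-\lambda)$ and its eigenvalues are the cube roots of unity. For small $h$, it therefore satisfies Shilnikov's eigenvalue condition. Let $\mathcal W$ be the branch of its unstable manifold on which $\phi$ initially increases. Compact pieces of $\mathcal W$ depend continuously on $(\lambda,h)$.

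If $\lambda=0$ and $h>0$, then $H<0$ on $\mathcal W$. This forces $k\cos\phi>0$, so $\phi$ stays in $(-\frac\pi2,\frac\pi2)$ and $\mathcal W$ converges to $P$.

Now let $\lambda=3$ and $h=0$. With $x=\phi+\pi/2$ and $v=k+3$, we have
\[
x''=v+(3-v)(1-\cos x)\,,\qquad v'=\sin x\,.
\]
Initially, $x$, $x'$, and $v$ are positive on $\mathcal W$. While $0<v<3$, we have $v\leq x''\leq6$, so $x'$ increases. If $v$ first reached $3$ at a time when $x\leq\pi$, then $v'\leq1$ would give $x\geq\int_0^3s(3-s)\,ds=9/2>\pi$ at that time. Hence $0<v<3$ up to and including the time when $x=\pi$. Thereafter, $v$ is the integral of $\sin x$ against the decreasing weight $dx/x'$, so it stays positive and does not exceed its value at $x=\pi$. Therefore, $x\to\infty$ and $x'^2\leq12x$. Since $H'=-\sin^2x$ and $\int^\infty x^{-1/2}\sin^2x\,dx=\infty$, we conclude that $H\to-\infty$.

At some time, we thus have $\phi>\pi/2$ and $H<-3\pi/2$, and the same is true for $\lambda=3$ and small $h>0$. On the plane $\phi=\pi/2$, we have $H\geq-3\pi/2$. The branch cannot return across this plane, so it does not converge to $P$.

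Fix a small $h>0$. The set of $\lambda\in[0,3]$ for which $\mathcal W$ converges to $P$ is relatively open, contains $0$, and omits $3$. Let $\lambda_*>0$ be the smallest number outside it. The inequalities $H(P)\leq H\leq H(Q)$ hold on $\mathcal W$ for $\lambda<\lambda_*$, and by continuity they hold at $\lambda_*$. Because $k$ and $\phi'$ are bounded and $\lambda_*>0$, the phase $\phi$ is also bounded. By LaSalle's principle, $\mathcal W$ converges to an equilibrium. This equilibrium is not $P$, and it is not another sink because convergence to a sink persists for $\lambda$ slightly below $\lambda_*$. It is therefore $T^nQ$ for some $n$, and $n\geq1$ because $H$ decreases.

In the quotient by $T$, the branch $\mathcal W$ is a homoclinic orbit, so Shilnikov's theorem gives a horseshoe. It lifts to the double cover in which $\phi$ is taken modulo $2\pi$. Hyperbolic sets persist under small changes of parameters, and their nonstationary periodic orbits do not lock. Finally, $2\omega<\alpha$ for large $\alpha$.
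\end{proof}

If the frequencies in \eqref{model} take only two values, the states with two perfectly synchronized clusters and internal couplings equal to $\alpha$ form an invariant subspace on which the dynamics is \eqref{trans}. Theorem~\ref{chaos} therefore gives chaotically drifting clusters for every $N\geq2$.

\section{Conclusions}\label{conc}

For heavy oscillators and large frequency spreads, the two-oscillator system determines when a Hebbian network of any size loses its drifting clusters. The role of the frequency difference is played by the quantity $\Delta$ in \eqref{Delta}, and the threshold is asymptotic to $\Delta^2/2$ (or $\Delta^2/(2\beta)$ with learning rate $\beta$). For large Gaussian samples, this confirms the scaling with the variance that was observed in \cite{RP} and adds a factor of $\ln N$.

Our results are asymptotic, and we have not computed their constants, so they do not locate the boundary at the moderate parameter values of the simulations in \cite{RP}. We have not shown that the nonlocking solutions that satisfy \eqref{incoherent} form a null set, or that there are chaotic attractors near the horseshoes. For $N\geq3$ and a fixed mass $m\geq16$, a gap of up to a factor of $\pi^2/8\approx1.23$ remains between our two bounds. It would also be useful to treat masses that are comparable to $\alpha$ or larger, which Theorem~\ref{lock} does not cover.

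\appendix

\section{Proof of Theorem \ref{drift}}\label{app}

We use the variables of \eqref{scaled}. The assumptions give $(\frac12-\epsilon)^{-1/2}\leq W\leq\epsilon^{-1/2}$. All constants in this appendix depend only on $m$ and $\epsilon$, and all estimates are uniform in the indices.

\emph{Step 1: The partition.} Fix $p_0\in(0,\frac12)$ with $(1-p_0)(\frac12-\epsilon)^{-1/2}\geq\sqrt2+p_0$, and take a partition that attains the maximum in \eqref{Delta}. If one part has fewer than $p_0N$ elements, it contains an oscillator with $|w_i|\geq(1-p_0)W$, and we separate that oscillator from all others instead. We obtain sets $A$ and $B$ of sizes $pN$ and $qN$. Each is a singleton or has at least $p_0N$ elements, and
\[
w:=\bar w_A-\bar w_B\geq\sqrt2+p_0\,.
\]
Let $U_*$ be the larger root of $U+1/(2U)=w$, and let $d=p_0/4$. If $|U-U_*|\leq d$, then $U\geq1/\sqrt2+d$.

\emph{Step 2: Coordinates.} Let $\phi_A$ and $\phi_B$ be the mean phases of the two sets, and put $\theta=\phi_A-\phi_B$ and $U=\theta'$. For $i\in A$ and $j\in B$, write
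\[
\phi_i=\phi_A+\mu x_i\,,\qquad\phi_j=\phi_B-\mu x_j\,,\qquad J_{ij}=\mu\left(\frac{\sin\theta}{U}+b_{ij}\right).
\]
Let $\bar b$ be the mean of the $b_{ij}$, and let $b_i$ and $b_j$ be their row and column means minus $\bar b$. Put $\tilde w_i=w_i-\bar w_A$ and $\tilde w_j=\bar w_B-w_j$. We give the formulas for $i\in A$; those for $j\in B$ follow by exchanging $p$ and $q$. Let
\[
\nu_A=\sqrt{p/m}\leq\tfrac14\,,\qquad\chi_A=\frac{q}{mU^2-p}\leq\tfrac17\,,
\]
and define complex amplitudes $z_i$ by
\begin{equation}\label{z}
x_i=\frac{\tilde w_i}{p}+\chi_Ab_i\sin\theta+\operatorname{Re}(z_ie^{\ii\nu_A\tau})\,,\qquad
x_i'=\chi_AUb_i\cos\theta-\nu_A\operatorname{Im}(z_ie^{\ii\nu_A\tau})\,.
\end{equation}
If $A$ is a singleton, then $x_i=b_i=z_i=0$ and we omit the equation for $z_i$.

Let $s=(U,(b_{ij}),(z_i),(z_j))$. Define $\mathcal B_\rho$ to be the set on which $|U-U_*|\leq\rho d$ and all $b_{ij}$, $z_i$, and $z_j$ have modulus at most $\rho$. We take initial conditions with $s$ in the interior of $\mathcal B_{1/4}$ and with $|1-J_{il}|<\mu^2$ for all pairs in the same set. They form a nonempty open set. We will show that $s$ remains in $\mathcal B_1$.

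\emph{Step 3: Equations in $\mathcal B_1$.} As long as $s\in\mathcal B_1$, the $x_i$ and $x_i'$ are bounded, and \eqref{scaled} gives $J_{il}=1+O(\mu^2)$ within each set. The force on $i\in A$ from its own set is therefore $-\mu px_i+O(\mu^3)$, and these forces sum to $0$. Expanding in $\phi_{ij}=\theta+\mu(x_i+x_j)$ gives
\begin{align*}
mU'&=\mu\left(w-U-\frac{\sin^2\theta}{U}-\bar b\sin\theta\right)+O(\mu^2)\,,\\
b_{ij}'&=-\mu\left(b_{ij}+\frac{\sin\theta}{U}+(x_i+x_j)\sin\theta\right)+\frac{U'\sin\theta}{U^2}+O(\mu^2)\,,\\
mx_i''+px_i&=\tilde w_i-qb_i\sin\theta-\mu\left(x_i'+qR_i\cos\theta\right)+O(\mu^2)\,.
\end{align*}
Here $R_i$ is the mean over $j\in B$ of $(\sin\theta/U+b_{ij})(x_i+x_j)$, minus the mean of that quantity over $i\in A$. The $x_i$ and the $x_j$ both have mean $0$, so $b_i'=-\mu(b_i+x_i\sin\theta)+O(\mu^2)$. Differentiating \eqref{z} yields
\[
z_i'=e^{-\ii\nu_A\tau}\left\{-(\chi_Ab_i)'\sin\theta+\frac{\ii}{\nu_A}\left((\chi_AUb_i)'\cos\theta+\frac\mu m\left(x_i'+qR_i\cos\theta\right)\right)\right\}+O(\mu^2)\,.
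\]

\emph{Step 4: Averaging.} After we substitute \eqref{z}, each component of $s'$ is $O(\mu^2)$ plus a bounded number of terms of the form $\mu f(s)e^{\ii(n\theta+\lambda\tau)}$, where $n\in\mathbb Z$ and $|\lambda|\leq\frac12$. The functions $f$ are built from products and averages, so they and their derivatives are bounded in the maximum norm, independently of $N$.

If $n\neq0$, then $|nU+\lambda|\geq1/\sqrt2-1/2$. In the equations for $U$ and $b_{ij}$, all terms with $n=0$ have $\lambda=0$. In the equation for $z_i$, the amplitudes $z_j$ of the other set enter only through $R_i\cos\theta$ and only with $n\neq0$. The terms with $n=0$ in that equation thus have $\lambda\in\{0,-\nu_A,-2\nu_A\}$, and $\nu_A\geq\sqrt{p_0/m}$. Consequently, $nU+\lambda$ is bounded away from $0$ unless $n=\lambda=0$.

Define $\hat s$ by subtracting $\mu f(s)e^{\ii(n\theta+\lambda\tau)}/(\ii(nU+\lambda))$ from $s$ for each term with $(n,\lambda)\neq(0,0)$. Because $s'=O(\mu)$, we have $\hat s=s+O(\mu)$ and $\hat s'=\mu f_0(\hat s)+O(\mu^2)$, where $f_0$ collects the terms with $n=\lambda=0$. The components of $f_0$ are
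\begin{align*}
U:&\quad\frac1m\left(w-U-\frac1{2U}\right),\\
b_{ij}:&\quad-b_{ij}-\frac{\chi_Ab_i+\chi_Bb_j}{2}-\frac{\bar b}{2mU^2}\,,\\
z_i:&\quad-\left(\frac1{2m}-\frac{\chi_A}{4}\right)z_i\,.
\end{align*}
In the last line, the term with $1/(2m)$ comes from $x_i'$. The term with $\chi_A/4$ comes from the contribution $\mu\chi_Ax_i\sin^2\theta$ to $-(\chi_Ab_i)'\sin\theta$.

\emph{Step 5: Trapping.} The field $f_0$ points into $\mathcal B_{1/2}$ on each of its faces, with a uniform margin. For $U$, this holds because $U+1/(2U)$ has a derivative that is bounded below by a positive constant when $U\geq1/\sqrt2+d$. For $b_{ij}$, the last two terms total at most $(\frac27+\frac1{16})\max|b_{ij}|<\frac12\max|b_{ij}|$ in modulus. For $z_i$, we have
\[
\frac1{2m}-\frac{\chi_A}{4}=\frac{m(2U^2-1)+p(m-2)}{4m(mU^2-p)}\,,
\]
which is also bounded below by a positive constant. For small $\mu$, it follows that $\hat s$ stays in $\mathcal B_{1/2}$ as long as $s\in\mathcal B_1$. Since $s=\hat s+O(\mu)$, the point $s$ never reaches the boundary of $\mathcal B_1$.

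The $x_i$ and $x_j$ are therefore bounded and $U\geq1/\sqrt2$ for all time, which gives the two listed assertions. Finally, $r^2=p^2+q^2+2pq\cos2\theta+O(\mu)$. Since $U'=O(\mu)$, integration by parts shows that the long-time averages of $\cos2\theta$ are $O(\mu)$. Hence $\mathcal M(r^2)\geq\frac12-O(\mu)\geq\frac13$. \hfill$\square$

\end{document}
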